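# Near-Integer Volumes in SMT and Exact Value Comparison for Probabilistic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model counting for linear real arithmetic asks for the volume of the set that a formula defines. Chistikov, Dimitrova, and Majumdar approximate this volume with an additive error and use it to estimate values of loop-free probabilistic programs. We study the cost of removing the error, that is, of deciding whether the volume reaches a given rational threshold.

We construct, in time polynomial in $n$, a convex rational polytope whose volume exceeds an integer by a positive amount smaller than $4^{-2^n}$. Hence no polynomial number of digits settles the comparison. More generally, the fractional part of a volume can encode the output of an arithmetic circuit. Under deterministic polynomial-time Turing reductions, exact comparison is PosSLP-hard, even for one polytope given by inequalities, and is equivalent to finding the sign of an exponential sum of circuit values. It belongs to $\mathbf{BPP}^{\mathbf{PP}}$. The same classification holds for loop-free probabilistic programs over linear real arithmetic.

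**Keywords:** #SMT · volume computation · separation bounds · PosSLP · probabilistic programming

## 1 Introduction

A model counter reports the size of the set of models of a formula. In linear real arithmetic this size is a volume, and a typical use is to check that a failure probability respects a given bound. Chistikov, Dimitrova, and Majumdar [6] reduce additive approximation of such volumes to SMT. They also classify the value problem for loop-free probabilistic programs as $\#\mathbf P$-complete [6, Theorem 4]. Over the reals, their upper bound rests on the discretization of Dyer and Frieze [7], which achieves error $2^{-\mathrm{poly}}$ with a $\#\mathbf P$ oracle.

An approximation settles such a check only if the true value is not too close to the bound. In this paper we ask how close it can be, and how hard the exact comparison is.

One might expect polynomially many digits to suffice. Vertices of rational polytopes have coordinates of polynomial length, every non-zero volume is at least $2^{-\mathrm{poly}}$, and linear constraints offer no evident way to square a number repeatedly.

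We show that this expectation fails for a single convex polytope. For $N=2^n$ we construct, in time polynomial in $n$, a polytope whose volume has fractional part exactly
$$
\frac{1}{(2N+1)\binom{2N}{N}}<4^{-N}.
$$
The construction can also multiply this number by the output of an arithmetic circuit. This makes volume comparison hard for PosSLP, the problem of deciding whether such an output is positive.

### Techniques

The number above is the integral of $x^N(1-x)^N$ over $[0,1]$. Termwise integration writes it as a sum of fractions with short denominators and exponentially long numerators. Modulo $1$, the numerators matter only modulo the denominators. We express each of these residues as a sum of traces in small finite rings. The result is an exponentially long sum in which every term is computable in polynomial time.

We then show that every sum of this kind is, up to a known integer, the volume of one polytope with polynomially many facets. A pyramid over a cube supplies exponentially many denominators. A subset-sum equation selects the desired ones, and a finite difference isolates their contribution. A polygon with moving cuts assembles the finite difference into a convex body.

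### Exact counting in SMT

Computing the volume of a polytope is $\#\mathbf P$-hard [7, 5], although it can be approximated in randomized polynomial time [8]. Hashing-based counters for SMT [6, 17] are approximate as well.

The closest earlier result is due to Lawrence [13], who showed that the volume of a rational polytope can have an exponentially long denominator. A long denominator is necessary for a near miss, but it does not imply one. We know of no earlier example in which the volume differs from a short rational by a non-zero amount below $2^{-\mathrm{poly}}$, and of no earlier lower bound for the comparison beyond hardness for counting.

### Related work

Allender et al. [1] introduced PosSLP, reduced the sum-of-square-roots problem to it, and placed it in $\mathbf P^{\mathbf{PP}^{\mathbf{PP}^{\mathbf{PP}}}}$. PosSLP-hardness is known for cost problems on Markov chains [10] and for concurrent stochastic games [2]. In those models, long runs or nonlinear fixed-point equations produce very small numbers. A polytope has neither.

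Several of our ingredients are classical. The integral of $x^N(1-x)^N$ is familiar from elementary prime estimates [14]. Sums of fractions modulo $1$ are the standard way to compare numbers in Chinese remainder representation [11, 1]. Koiran and Perifel [12] studied coefficients of circuits in positive characteristic. The spline formula for slices of a cube appears in [3, 7], and our pyramid is a homogeneous version of Lawrence's example.

Our upper bound uses Schönhage's fingerprinting [15]. As far as we recall, Meiburg announced the bounds of Theorem 4 for PosSLP itself in 2026, and we claim no priority for that special case.

### Contributions

1. We show that, modulo $1$, polytope volumes include the integral of every integer polynomial given by a circuit (Theorem 1). This yields doubly exponential near misses (Corollary 1).
2. We determine the complexity of exact comparison under Turing reductions (Theorem 2). For quantifier-free formulas we also determine it under many-one reductions with advice (Theorem 3).
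3. We show that a randomized algorithm with a $\#\mathbf P$ oracle decides the comparison exactly (Theorem 4).
4. We transfer the results to probabilistic programs, including programs that draw only one sample (Theorem 5).

## 2 The Exact Comparison Problem

### Preliminaries: Formulas and Counting Classes

Numbers are written in binary. A number is *short* if its length is polynomial in the length of the input.

As in [6], $\mathsf{RA}$ denotes linear real arithmetic with bounded free variables and existential quantifiers at the top level. All constants are rational. We write $\mathsf{mc}(\varphi)$ for the volume of the set of models of $\varphi$. A *polytope* is always given by a system of linear inequalities.

The problem **Vol** asks, given $\varphi\in\mathsf{RA}$ and $q\in\mathbb Q$, whether $\mathsf{mc}(\varphi)\ge q$. The problem **PolyVol** is its restriction to polytopes.

A $\mathbf{GapP}$ function is a difference of two $\#\mathbf P$ functions. This class is closed under exponential sums and polynomial products [9]. Testing the sign of such a function defines $\mathbf{PP}$, and testing it for zero defines $\mathbf{C_=P}$. We use Toda's theorem $\mathbf{PH}\subseteq\mathbf P^{\mathbf{PP}}=\mathbf P^{\#\mathbf P}$ [18].

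### Exponential Sums

A *straight-line program* (SLP) is a circuit with gates $+,-,\times$ over its inputs and the constant $1$. Its size $s$ counts inputs and gates. The polynomial it computes has degree at most $2^s$. On Boolean inputs its value is at most $2^{2^s}$ in absolute value.

Each of the following problems asks whether a sum over $u\in\{0,1\}^m$ is non-negative.

| Problem | Sum | Description of the terms |
|---|---|---|
| **FracSum** | $\sum_u a(u)/b(u)$ | a Boolean circuit outputs integers $a(u)$ and $b(u)\ge1$ |
| **FloatSum** | $\sum_u a(u)\,2^{e(u)}$ | a Boolean circuit outputs integers $a(u)$ and $e(u)\ge0$ |
| **SumSLP** | $\sum_u C(u)$ | $C$ is an SLP |

FloatSum is weighted model counting with floating-point weights. PosSLP is equivalent to the case $m=0$ of SumSLP.

We call an instance of FracSum, and also its value, a *fraction sum*. Fraction sums are closed under exponential sums and under products of polynomially many factors, as one sees by concatenating indices. The value of a $\mathbf{GapP}$ function is a fraction sum with $b=1$, so FracSum is $\mathbf{PP}$-hard.

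### Main Results

**Theorem 1 (volumes modulo one).** *Let an SLP in variables $x,u_1,\dots,u_m$ be given, and let $F_u\in\mathbb Z[x]$ be the polynomial it computes for $u\in\{0,1\}^m$. One can construct in polynomial time a polytope $P$ such that*
$$
\operatorname{vol}(P)-\sum_u\int_0^1F_u(x)\,dx\in\mathbb Z .
$$

For $N\ge1$, put
$$
\varepsilon_N=\int_0^1x^N(1-x)^N\,dx=\frac1{(2N+1)\binom{2N}N}.
$$
Then $0<\varepsilon_N<4^{-N}$.

**Corollary 1 (near misses).** *Let $N=2^n$. For either choice of sign, one can construct in time polynomial in $n$ a polytope of volume $I\pm\varepsilon_N$, where $I$ is an integer with $\mathrm{poly}(n)$ bits. Conversely, for an instance $(\varphi,q)$ of Vol of length $n$, the number $|\mathsf{mc}(\varphi)-q|$ is zero or at least $2^{-2^{\mathrm{poly}(n)}}$.*

**Example 1.** Put $t=x(1-x)$ and $F=\prod_{i<n}(1+t^{2^i})=\sum_{j<2^n}t^j$. We have $\int_0^1dx/(1-t)=2\pi/(3\sqrt3)$. So a polytope of size $\mathrm{poly}(n)$ has a volume that, modulo $1$, is within $\frac43\cdot4^{-2^n}$ of this transcendental number.

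**Theorem 2 (Turing reductions).** *PolyVol, Vol, and SumSLP are equivalent under deterministic polynomial-time Turing reductions. In particular, PolyVol is PosSLP-hard under such reductions. Moreover, SumSLP reduces, many-one and in polynomial time, to deciding whether the first binary digit after the point of the volume of a polytope is $0$.*

**Theorem 3 (many-one reductions).**

1. *Vol restricted to quantifier-free formulas, PolyVol, and FracSum are polynomial-time many-one equivalent. They reduce in this sense to FloatSum.*
2. *FloatSum reduces to PolyVol by a polynomial-time many-one reduction that takes polynomial advice depending only on the input length.*
3. *FloatSum is many-one hard for $\mathbf P^{\mathbf{C_=P}}$.*

**Theorem 4 (upper bound).** *Vol and SumSLP belong to $\mathbf{BPP}^{\mathbf{PP}}\cap\mathbf P^{\mathbf{NP}^{\mathbf{PP}}}$.*

Thus the $\#\mathbf P$ upper bound of [6] extends to exact comparison if randomization is allowed, although Corollary 1 rules out obtaining it from polynomially many digits. A deterministic extension would place PosSLP in $\mathbf P^{\#\mathbf P}$, and we know of no such bound.

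For bounded integer arithmetic without quantifiers, the comparison problem is in $\mathbf{PP}$. The same bound for polytopes would give $\mathbf P^{\mathbf{C_=P}}\subseteq\mathbf{PP}/\mathrm{poly}$. We do not know whether this inclusion forces a standard hierarchy to collapse.

## 3 Proof Techniques

Theorem 1 is the composition of Lemmas 1 and 2 below. Subsection 3.3 derives Corollary 1 and Theorems 2 and 3. The supporting reductions and the proof of Theorem 4 are in the Appendix.

### 3.1 From integrals to fractions

**Lemma 1.** *Given an SLP as in Theorem 1, one can construct in polynomial time a fraction sum that is congruent to $\sum_u\int_0^1F_u\,dx$ modulo $1$.*

*Proof.* Let $s$ be the size of the SLP, and let $F_{u,j}$ be the coefficient of $x^j$ in $F_u$. For a prime $p$ dividing $j+1$, let $p^e$ be the exact power of $p$ in $j+1$. Let $c_{j,p}$ be the inverse of $(j+1)/p^e$ modulo $p^e$. The Chinese remainder theorem gives $1/(j+1)\equiv\sum_pc_{j,p}/p^e\pmod 1$. Hence
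$$
\int_0^1F_u\,dx\equiv\sum_{j=0}^{2^s}\ \sum_{p\mid j+1}\frac{c_{j,p}F_{u,j}}{p^e}\pmod 1. \tag{1}
$$
It remains to express $F_{u,j}$ modulo $p^e$ as a sum of easily computed terms.

Let $d$ be least such that $K=p^d-1>2^s$, and put $R=\mathbb Z/p^e\mathbb Z$. Modulo $p$, the polynomial $x^K-1$ is squarefree and its irreducible factors have degree at most $d$. By Hensel's lemma, these factors lift uniquely to pairwise comaximal monic factors over $R$. Let $\mathcal G$ be the set of lifts. By uniqueness, $\mathcal G$ consists of all monic $g\in R[x]$ that divide $x^K-1$ and are irreducible modulo $p$. We have
$$
R[x]/(x^K-1)\cong\prod_{g\in\mathcal G}R[x]/(g).
$$

Take the trace of multiplication by $F_u(x)\,x^{K-j}$ on both sides. On the left, multiplication by $x^i$ has trace $K$ if $K\mid i$ and trace $0$ otherwise. Since $j$ and $\deg F_u$ are both less than $K$,
$$
K\,F_{u,j}\equiv\sum_{g\in\mathcal G}\operatorname{Tr}_{R[x]/(g)}\bigl(F_u(x)\,x^{K-j}\bigr)\pmod{p^e}. \tag{2}
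$$
The number $K$ is invertible modulo $p^e$. Substituting (2) into (1) and summing over $u$ gives a sum of fractions with denominators $p^e$, indexed by tuples $(u,j,p,g)$.

These tuples are short, because $d\le s+2$. Their validity can be tested in deterministic polynomial time. One tests $p$ for primality, tests $g$ for irreducibility modulo $p$, and checks $x^K\equiv1\pmod g$ by repeated squaring. The trace is computed by running the SLP in $R[x]/(g)$. Finally, give each tuple a unique encoding of a fixed length, and let all other strings contribute $0$. ∎

### 3.2 From fractions to one polytope

**Lemma 2.** *Given a fraction sum $S$, one can construct in polynomial time a polytope $P$ and an integer $J$ with $\operatorname{vol}(P)=J+S$.*

*Proof.* Introduce an additional index ranging from $1$ to $|a(u)|$. We may then assume that
$$
S=\sum_{u\in U}\frac{\sigma(u)}{b(u)},\qquad \sigma(u)\in\{-1,1\},\quad 1\le b(u)<2^\ell,
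$$
where a circuit of NAND gates computes $\sigma$, $b$, and membership in $U$. For $v\in\{0,1\}^\ell$ put
$$
\beta(v)=1+\sum_{i=1}^{\ell}2^{i-1}v_i.
$$
We write $|v|$ for the number of ones in $v$, and $t_+=\max(t,0)$.

*Step 1: one subset-sum equation.* Extend the circuit by a gate whose value $\eta$ satisfies $(-1)^{\eta+|v|}=\sigma(u)$ for the unique $v$ with $\beta(v)=b(u)$.

Introduce a Boolean variable for every input and gate. Express a gate $c=\mathrm{NAND}(a',a'')$ by the equation $a'+a''+2c-c'=2$, with a fresh Boolean variable $c'$. The inputs of the gate determine both $c$ and $c'$. Require the gate for $U$ to equal $1$.

Let $r_0$ be the number of variables so far. Give each of them a complement, together with an equation saying that the two sum to $1$. Add one last variable, constrained to equal $\eta$.

We obtain linear equations $E_i(z)=0$, $i\ge1$, in a vector $z\in\{0,1\}^r$. Their solutions are in bijection with $U$, and each solution has $|z|=r_0+\eta$. Let $B(z)$ be the linear form that reads off $b(u)$ from the output gates. With $\Lambda=2^{\ell+3}$, define integers $w_1,\dots,w_r$ and $t^*$ by the identity
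$$
w\cdot z-t^*=-B(z)+\sum_{i\ge1}\Lambda^iE_i(z).
$$
A sum $\sum_i\Lambda^i\delta_i$ with integers $|\delta_i|<\Lambda$ vanishes only if every $\delta_i$ does. This has three consequences.

- Every $w_j$ is non-zero, since every variable occurs in some $E_i$.
- The equation $w\cdot z=t^*$ has no Boolean solution, since a solution would give $b(u)=0$.
- The equation $w\cdot z+\beta(v)=t^*$ holds exactly when $z$ encodes some $u\in U$ and $\beta(v)=b(u)$.

Therefore
$$
\sum_{w\cdot z+\beta(v)=t^*}\frac{(-1)^{|z|+|v|}}{\beta(v)}=(-1)^{r_0}S. \tag{3}
$$

*Step 2: a spline.* Let $Q$ be the product of a pyramid and a cube,
$$
Q=\{(x,y): 0\le x_i\le x_0\le1\ \ (1\le i\le\ell),\ \ y\in[0,1]^r\}.
$$
Define
$$
Y=x_0+\sum_{i=1}^\ell2^{i-1}x_i+w\cdot y,\qquad \Psi(t)=\int_Q(t-Y)_+^2 .
$$
For $\lambda\ne0$, $h\ge0$, and $k\ge1$,
$$
\int_0^h\frac{(t-\lambda\xi)_+^k}{k!}\,d\xi=\frac{t_+^{k+1}-(t-\lambda h)_+^{k+1}}{\lambda\,(k+1)!}.
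$$
Apply this identity to each $y_j$ with $h=1$, then to each $x_i$ ($i\ge1$) with $h=x_0$, and finally to $x_0$. In the last step the coefficient of $x_0$ is $\beta(v)$. With $D=\ell+r+3$ we get
$$
\Psi(t)=\kappa\sum_{z,v}\frac{(-1)^{|z|+|v|}}{\beta(v)}\Bigl[(t-w\cdot z)_+^D-(t-w\cdot z-\beta(v))_+^D\Bigr], \tag{4}
$$
where $\kappa=2/\bigl(D!\,2^{\ell(\ell-1)/2}\,w_1\cdots w_r\bigr)$.

Thus $\Psi$ is a polynomial of degree at most $D$ between consecutive integers. By Step 1, its coefficient of $t^D$ jumps by $-(-1)^{r_0}\kappa S$ at $t^*$.

The $D$-th finite difference with step $1/D$ of a polynomial of degree at most $D$ equals $D!/D^D$ times its coefficient of $t^D$. Take this difference on $[t^*,t^*+1]$ and on $[t^*-1,t^*]$, and subtract. We obtain rationals $\gamma_j$, computable in polynomial time, such that
$$
S=\sum_{j=-D}^{D}\gamma_j\Psi(t_j),\qquad t_j=t^*+j/D. \tag{5}
$$

*Step 3: making the signs agree.* Whenever $\gamma_j>0$, substitute
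$$
(t_j-Y)_+^2=(t_j-Y)^2-(Y-t_j)_+^2 .
$$
The integral of a quadratic polynomial over $Q$ can be computed in polynomial time, one monomial at a time. All remaining terms have non-positive coefficients.

A positive rational $a'/b'$ equals $a'b'/b'^2$. Expanding $a'b'$ in base $4$ writes it as a sum of polynomially many rational squares. Hence (5) becomes
$$
S=\alpha-\sum_{i=1}^M\int_Q(\lambda_i)_+^2, \tag{6}
$$
where the rational $\alpha$ and the rational affine functions $\lambda_i(x,y)$ are computable in polynomial time. Choose a short integer $\rho\ge1$ with $|\lambda_i|\le\rho/2$ on $Q$ for all $i$.

*Step 4: a polygon with moving cuts.* Let $f$ be the piecewise linear function that agrees with $s^2$ at the integers. For $T\ge(M+1)^2+1$, define the convex polygon
$$
G=\{(s_1,s_2):0\le s_1\le M+1,\ \ f(s_1)\le s_2\le T\}.
$$
For $1\le i\le M$ we have $f(s)-(2is-i^2)\ge|s-i|$, with equality when $|s-i|\le1$. So for $\delta\le1/2$, the constraint $s_2\ge2is_1-i^2+\delta$ removes area exactly $\delta_+^2$ from $G$. The removed triangle lies over the interval $|s_1-i|<\delta$. Triangles for different $i$ are therefore disjoint.

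Let $P'$ be the subset of $Q\times G$ defined by
$$
s_2\ge2is_1-i^2+\lambda_i(x,y)/\rho\qquad(1\le i\le M).
$$
Let $P$ be obtained from $P'$ by stretching the coordinate $s_2$ by the factor $\rho^2$. This is a polytope with polynomially many short inequalities. By Fubini's theorem and (6),
$$
\operatorname{vol}(P)=\rho^2\operatorname{area}(G)\operatorname{vol}(Q)-\alpha+S.
$$
Here $\operatorname{vol}(Q)=1/(\ell+1)$, and $\operatorname{area}(G)$ is an explicit increasing affine function of $T$. Choose a short rational $T$ for which $J=\rho^2\operatorname{area}(G)\operatorname{vol}(Q)-\alpha$ is an integer. ∎

Lemmas 1 and 2 together prove Theorem 1.

### 3.3 From volumes to sign problems and back

The next two lemmas are proved in the Appendix.

**Lemma 3.** *For $\varphi\in\mathsf{RA}$, the number $\mathsf{mc}(\varphi)$ is a fraction sum of polynomial size. The sum can be constructed in polynomial time with a $\mathbf{PP}$ oracle, and without any oracle if $\varphi$ is quantifier-free.*

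**Lemma 4.** *FracSum reduces to FloatSum, and FloatSum reduces to SumSLP. Both reductions are many-one and run in polynomial time.*

*Proof of Corollary 1.* Apply Theorem 1 to $\pm(x(1-x))^{2^n}$, which has an SLP of size $O(n)$. The integer $I$ is short because the polytope lies in a box with short sides. For the converse, Lemma 3 writes $\mathsf{mc}(\varphi)-q$ as a sum of $2^{\mathrm{poly}(n)}$ fractions with short denominators. The product of these denominators is at most $2^{2^{\mathrm{poly}(n)}}$. ∎

*Proof of Theorem 2.* Let $X=\sum_uC(u)$, where $C$ has size $s$. Then $|X|\le2^{2^s+s}$. Put $N=2^{s+1}$ and apply Theorem 1 to $F_u=C(u)\,x^N(1-x)^N$. We obtain a polytope with
$$
\operatorname{vol}(P)=I+\varepsilon_NX,\qquad I\in\mathbb Z,\qquad|\varepsilon_NX|\le1/4.
$$
The first binary digit after the point is $0$ exactly when $X\ge0$. This proves the last assertion.

With a PolyVol oracle, find $I$ by binary search over half-integer thresholds, and then ask whether $\operatorname{vol}(P)\ge I$. This reduces SumSLP to PolyVol, which is a special case of Vol. Since FracSum is $\mathbf{PP}$-hard, Lemma 3 gives a Turing reduction from Vol to FracSum. Lemma 4 closes the cycle. ∎

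*Proof of Theorem 3.* Part 1 follows from Lemmas 2, 3, and 4. Part 3 is proved in Appendix A.3.

For part 2, suppose the exponents $e(u)$ have $n\ge1$ bits $e_0(u),\dots,e_{n-1}(u)$. Put $N=2^n$, and define
$$
\theta=\varepsilon_N,\qquad\theta_i=\varepsilon_N\,2^{2^i}\quad(0\le i<n).
$$
These numbers lie in $(0,1/8)$, and each is the integral of a polynomial with an SLP of size $O(n)$. By Lemma 1, each differs from an explicit fraction sum by an integer. That integer is the one nearest to the sum, so it is short, and it depends only on $n$ and $i$. The advice lists these integers for all $n$ up to the input length.

With the advice, $\theta$ and all the $\theta_i$ are themselves fraction sums. Hence so is
$$
\sum_ua(u)\prod_{i:\,e_i(u)=1}\theta_i\prod_{i:\,e_i(u)=0}\theta\;=\;\theta^n\sum_ua(u)\,2^{e(u)}.
$$
This sum has the required sign, and Lemma 2 turns it into an instance of PolyVol. ∎

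## 4 A Fully Worked-Out Example

We illustrate the arithmetic and the geometric ingredients on small numbers.

### Reducing the numerators

Take $F=x^3(1-x)^3=x^3-3x^4+3x^5-x^6$. Then
$$
\int_0^1F\,dx=\frac14-\frac35+\frac36-\frac17=\frac1{140}.
$$
Splitting the denominators into prime powers and reducing the numerators, as in (1), gives
$$
\frac14+\frac25+\frac12+\frac67=2+\frac1{140}.
$$
For large $N$, this step replaces numerators with about $N$ bits by numerators with $O(\log N)$ bits. The price is an integer part that we do not compute.

### Finding a numerator without expanding the polynomial

Consider the denominator $7$, which requires the coefficient of $x^6$ modulo $7$. The exponents of $F$ are distinct modulo $6$, so here $K=6$ is already large enough. The factors of $x^6-1$ modulo $7$ are linear, and the traces in (2) are the values of $F$ at $1,\dots,6$.

These values are $0,6,1,1,1,6$, and their sum is $1$ modulo $7$. The coefficient is therefore $6^{-1}\equiv6$, in agreement with the term $6/7$.

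### Finding denominators in a pyramid

Take $\ell=2$ and no cube, so that $Y=x_0+x_1+2x_2$. Formula (4) reads
$$
120\,\Psi(t)=\tfrac5{12}t_+^5-(t-1)_+^5+\tfrac12(t-2)_+^5+\tfrac13(t-3)_+^5-\tfrac14(t-4)_+^5.
$$
The jump at $t=b$ is $\pm1/b$ for $b=1,\dots,4$. In general, a pyramid of dimension $\ell+1$ offers all denominators up to $2^\ell$. The cube in Step 2 shifts copies of the desired jumps to the common position $t^*$.

## 5 Exact Value Comparison for Probabilistic Programs

We use the loop-free programs of [6] over $\mathsf{RA}$. A program draws real samples uniformly from fixed intervals. It may perform linear assignments, test linear conditions, and choose nondeterministically.

Its value $\mathsf{val}$ is the probability that some execution accepts, conditioned on the event that some execution accepts or rejects. We assume that this event has positive probability. By [6, Theorem 3], one can construct in polynomial time formulas with
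$$
\mathsf{val}=\mathsf{mc}(\varphi_{\mathsf{acc}})/\mathsf{mc}(\varphi_{\mathsf{term}}).
$$

**Theorem 5 (exact value problem).** *For these programs, deciding whether $\mathsf{val}\ge p$ for a given rational $p$ is equivalent to SumSLP under deterministic polynomial-time Turing reductions. In particular, it belongs to $\mathbf{BPP}^{\mathbf{PP}}$. Hardness holds under either of the following restrictions:*

1. *the program draws its samples and tests one conjunction of linear inequalities;*
2. *the program draws only one sample, and $p=1/2$.*

*For every $n$ there is a program of the second kind, of size $\mathrm{poly}(n)$, with $0<\mathsf{val}-1/2<4^{-2^n}$.*

*Proof.* The question is whether $\mathsf{mc}(\varphi_{\mathsf{acc}})-p\,\mathsf{mc}(\varphi_{\mathsf{term}})\ge0$. Lemma 3 gives a Turing reduction from this question to FracSum. Lemma 4 and Theorem 4 then give the upper bounds.

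For restriction 1, sample from a box containing a given polytope and test membership. Hardness follows from Theorem 2.

For restriction 2, take a fraction sum $S=\sum_ua(u)/b(u)$ and a short integer $W\ge1$ bounding every $|a(u)|$. Read $u$ as an integer in $[0,2^m)$. The program proceeds as follows:

- sample $x$ from $[0,2^{m+1}W]$;
- choose the bits of $u$ nondeterministically and evaluate the circuit;
- set $y=x-(2u+1)W$;
- accept if $y\ge-W$ and $b(u)\,y\le a(u)$, and reject otherwise.

The product $b(u)\,y$ needs only linear assignments: add $2^iy$ whenever bit $i$ of $b(u)$ is set.

The samples accepted for a given $u$ form an interval of length $W+a(u)/b(u)$. These intervals have disjoint interiors, and every execution accepts or rejects. Hence
$$
\mathsf{val}=\frac12+\frac{S}{2^{m+1}W}.
$$
This reduces FracSum to the restricted problem. For the last assertion, take a fraction sum of size $\mathrm{poly}(n)$ equal to $\varepsilon_{2^n}$. One exists by Lemma 1, after subtracting a short integer. ∎

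## 6 Concluding Remarks

The discretization in [6] uses a number of bits per coordinate that grows with the logarithm of the inverse error. Our examples show that an exact answer can require exponentially many such bits. For general formulas, one sampled variable is enough for this to happen. With polynomially many variables, it happens for a convex polytope with no projection. The exact answer nevertheless remains within reach of a counting oracle, if one computes residues instead of digits.

### Further directions

*Advice.* Theorem 3 needs advice only for the integer parts of a few fraction sums. A polynomial-time construction of positive fraction sums below $2^{-2^n}$, with no integer part, would be a first step towards removing it.

*Randomness.* By Theorem 2, a deterministic $\mathbf P^{\#\mathbf P}$ algorithm for PolyVol would give one for SumSLP, and conversely.

*Dimension.* Our near misses have the form $2^{-2^{d^{\Omega(1)}}}$ in dimension $d$. We do not know whether $2^{-2^{\Omega(d)}}$ is possible with $O(d)$ short inequalities.

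## References

1. E. Allender, P. Bürgisser, J. Kjeldgaard-Pedersen, P. B. Miltersen. On the complexity of numerical analysis. *SIAM J. Comput.* 38, 2009.
2. A. Asadi, K. Chatterjee. The computational complexity of concurrent stochastic games: exact value and approximation. arXiv:2611.30447, 2026.
3. D. L. Barrow, P. W. Smith. Spline notation applied to a volume problem. *Amer. Math. Monthly* 86, 1979.
4. M. Agrawal, N. Kayal, N. Saxena. PRIMES is in P. *Ann. of Math.* 160, 2004.
5. G. Brightwell, P. Winkler. Counting linear extensions. *Order* 8, 1991.
6. D. Chistikov, R. Dimitrova, R. Majumdar. Approximate counting in SMT and value estimation for probabilistic programs. arXiv:1411.0659.
7. M. Dyer, A. Frieze. On the complexity of computing the volume of a polyhedron. *SIAM J. Comput.* 17, 1988.
8. M. Dyer, A. Frieze, R. Kannan. A random polynomial-time algorithm for approximating the volume of convex bodies. *J. ACM* 38, 1991.
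9. S. Fenner, L. Fortnow, S. Kurtz. Gap-definable counting classes. *J. Comput. Syst. Sci.* 48, 1994.
10. C. Haase, S. Kiefer. The odds of staying on budget. *ICALP*, 2015.
11. W. Hesse, E. Allender, D. A. M. Barrington. Uniform constant-depth threshold circuits for division and iterated multiplication. *J. Comput. Syst. Sci.* 65, 2002.
12. P. Koiran, S. Perifel. The complexity of two problems on arithmetic circuits. *Theor. Comput. Sci.* 389, 2007.
13. J. Lawrence. Polytope volume computation. *Math. Comp.* 57, 1991.
14. M. Nair. On Chebyshev-type inequalities for primes. *Amer. Math. Monthly* 89, 1982.
15. A. Schönhage. On the power of random access machines. *ICALP*, 1979.
16. A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.
17. A. Shaw, K. S. Meel. Approximate SMT counting beyond discrete domains. arXiv:2507.18612, 2025.
18. S. Toda. PP is as hard as the polynomial-time hierarchy. *SIAM J. Comput.* 20, 1991.
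19. S. Toda, M. Ogiwara. Counting classes are at least as hard as the polynomial-time hierarchy. *SIAM J. Comput.* 21, 1992.
20. L. Valiant, V. Vazirani. NP is as easy as detecting unique solutions. *Theor. Comput. Sci.* 47, 1986.

## A Appendix: Technical proofs

### A.1 Volumes as fraction sums (Lemma 3)

Let $\varphi$ have $k$ free variables. We choose a finite set $\mathcal H$ of hyperplanes, including those that bound the domain, such that $\varphi$ has constant truth value on each open cell of the arrangement.

If $\varphi$ is quantifier-free, the remaining hyperplanes are those of its atoms. Otherwise, its set of models is a union of projections of convex sets, one for each sign pattern of the atoms that satisfies the formula. Each projection lies between a polyhedron and the relative interior of that polyhedron. These polyhedra can be defined by short inequalities, because facet complexity and vertex complexity are polynomially related [16, Theorem 10.2]. We can therefore take all hyperplanes whose integer coefficients obey a suitable polynomial length bound. In both cases, the vertices of the arrangement are short.

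For a closed face $F$ of the arrangement within the domain, let $v(F)$ be its lexicographically least point, which is a vertex. Decompose $F$ into pyramids over its facets with apex $v(F)$, and recurse. This gives
$$
\mathsf{mc}(\varphi)=\sum_{F_0\subset\dots\subset F_k}\frac{|\det(v_1-v_0,\dots,v_k-v_0)|}{k!},\qquad v_i=v(F_i).
$$
The sum ranges over chains with $\dim F_i=i$ such that $\varphi$ holds in the interior of $F_k$.

Write $F(c)$ for the smallest closed face containing a point $c$. A chain with a non-zero term is determined by its tuple $(v_0,\dots,v_k)$. Indeed, $F_i=F(c_i)$, where $c_i$ is the barycentre of $v_0,\dots,v_i$. An affinely independent tuple of short points in the domain arises in this way exactly when

- $\dim F(c_i)=i$ and $v_i=v(F(c_i))$ for all $i$;
- $c_{i-1}\in F(c_i)$ for all $i\ge1$;
- $\varphi(c_k)$ holds.

For quantifier-free $\varphi$, linear programming checks these conditions in polynomial time. This proves the lemma in that case.

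In general, the conditions define a language in $\mathbf{PH}$, for the following reasons. A point lies in $F(c)$ if and only if, on every hyperplane in $\mathcal H$, its sign is zero or equals the sign of $c$. The dimension of $F(c)$ is determined by the largest number of independent hyperplanes through $c$. Lexicographic minimality needs to be checked only against short points. The last condition is in $\mathbf{NP}$.

It remains to replace the indicator of a language in $\mathbf{PH}$ by a $\mathbf{GapP}$ function. We follow the argument of [19], by induction on the number of quantifiers. Complementation replaces a function $g$ by $1-g$.

Consider $L=\{u:\exists w\in\{0,1\}^m\ R(u,w)\}$ on strings of a given length. A random affine map $h$ over $\mathbb F_2$, with a random number of rows, has exactly one zero in a given non-empty witness set with probability $\Omega(1/m)$ [20]. By a union bound, some list $h_1,\dots,h_t$ of polynomial length contains such a map for every $u\in L$ of that length. This property of a list is itself in $\mathbf{PH}$. By Toda's theorem, prefix search with a $\mathbf{PP}$ oracle finds a suitable list. Then
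$$
\mathbf 1_L(u)=1-\prod_{i=1}^t\Bigl(1-\sum_{w:\,h_i(w)=0}\mathbf 1_R(u,w)\Bigr).
$$
By induction, the right-hand side is a $\mathbf{GapP}$ function of $u$ and the lists. Multiplying each simplex volume by this indicator gives the required fraction sum. ∎

### A.2 From fractions to floating-point weights (Lemma 4)

Let $S=\sum_{u\in\{0,1\}^m}a(u)/b(u)$ with $b(u)<2^\ell$. Choose a short power of two $A\ge\sum_u|a(u)|$, and put $H=\ell2^m$. Either $S=0$ or $|S|\ge2^{-H}$.

The binary digit $\lfloor2^j/b\rfloor\bmod2$ of $1/b$ is determined by $2^j\bmod2b$. It can thus be computed in polynomial time even when $j$ is given in binary.

Truncate every $1/b(u)$ after position $H'=H+\log_2A+2$, and let $S'$ be the resulting sum. Then $|S-S'|\le2^{-H-2}$. So $S\ge0$ if and only if $S'+2^{-H-1}\ge0$. Multiplied by $2^{H'}$, the latter expression is an instance of FloatSum, indexed by the pairs $(u,j)$ and one extra term.

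For the second reduction, arithmetize the Boolean circuit and use
$$
2^{e(u)}=\prod_i\bigl(1+e_i(u)(2^{2^i}-1)\bigr).
$$
The constants $2^{2^i}$ are computed by repeated squaring. ∎

### A.3 Adaptive zero tests (Theorem 3, part 3)

Consider a clocked polynomial-time machine that asks exactly $m$ adaptive questions of the form "is $f(y)\ne0$?", where $f\in\mathbf{GapP}$. For a string of answers $\alpha\in\{0,1\}^m$, let $y_i(\alpha)$ be the $i$-th query. Let $\sigma(\alpha)=1$ if the machine accepts with these answers, and $\sigma(\alpha)=-1$ otherwise. Put
$$
g(\alpha)=\prod_{i:\,\alpha_i=1}f(y_i(\alpha))^2.
$$

The correct string $\alpha^*$ has $g(\alpha^*)\ge1$. A lexicographically larger string has $g(\alpha)=0$, since at the first difference it wrongly claims a non-zero value.

Choose a polynomially bounded $B$ with $2^B>2^m\max_\alpha g(\alpha)$, and read $\alpha$ as a binary integer. Then $\sum_\alpha\sigma(\alpha)g(\alpha)2^{B\alpha}$ has the sign $\sigma(\alpha^*)$. Expanding the $\mathbf{GapP}$ function $g$ as a sum gives an instance of FloatSum. ∎

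### A.4 The upper bound (Theorem 4)

By the reductions in the proof of Theorem 2, it suffices to treat FloatSum. Let $X=\sum_ua(u)2^{e(u)}$. Choose short integers $A\ge\max(1,\sum_u|a(u)|)$ and $E>\max_ue(u)$. For $0\le t\le E$, define the integer
$$
X_t=\sum_{u:\,e(u)\ge t}a(u)\,2^{e(u)-t}.
$$
Then $X_0=X$, $X_E=0$, and
$$
|X/2^t-X_t|\le A,\qquad|X_t-2X_{t+1}|\le A. \tag{7}
$$
For a short prime $p$, one $\#\mathbf P$ query yields $X_t$ modulo $p$, since each term can be reduced in polynomial time. We take residues in $(-p/2,p/2)$ and use only primes $p>6A$.

We first test whether $|X_t|\le A$. If this holds, every such residue lies in $[-A,A]$. If it fails, the residue lies in $[-A,A]$ only when $p$ divides the non-zero integer
$$
\prod_{|c|\le A}(X_t-c).
$$
This integer has at most $(2A+1)(E+1+\log_2A)$ prime divisors. They form an exponentially small fraction of the primes of a sufficiently large polynomial length. As primality is decidable in polynomial time [4], the test can be performed in $\mathbf{BPP}^{\mathbf{PP}}$, by choosing $p$ at random. It can also be performed with one $\mathbf{NP}^{\mathbf{PP}}$ query, by asking whether some $p$ gives a residue outside $[-A,A]$.

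If $|X_0|\le A$, one residue determines $X$. Otherwise, bisect the interval $[0,E]$, keeping a left endpoint that fails the test and a right endpoint that passes it. After polynomially many tests we have $t$ with
$$
|X_t|>A\ge|X_{t+1}|.
$$
By the second inequality in (7), $|X_t|\le3A$, so one residue determines $X_t$ exactly. By the first inequality in (7), $X$ has the same sign as $X_t$. ∎
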